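# With a precise sensor, an error variable can make planar EKF-SLAM first-order consistent for four landmarks but not for five

Claude

*Autonomous unpublished manuscript*

**Abstract.** The invariant EKF of Barrau and Bonnabel avoids spurious information on the global frame of SLAM by changing the error variable, while still linearizing at the latest estimate. We ask whether an error variable can also protect the relative placement of the parts of a map, when only some landmarks are seen at each step. We study planar SLAM with relative position measurements over a fixed number of steps, with no three landmarks collinear. The prior and odometry errors are nondegenerate Gaussians of size $\sigma\to0$, and the sensor noise has size $\varepsilon\le\sigma$.

For at most four landmarks we construct an error variable whose EKF is consistent to first order in $\sigma$, however small $\varepsilon$ is. For five or more, every error variable fails when $\varepsilon=o(\sigma^2)$: on some run of at most three steps, the filter reports variance $o(\sigma^2)$ for a quantity whose error is of order $\sigma$. The invariant EKF already fails with three landmarks, whereas first-estimate Jacobians work for any number. Finally, prescribe a graph of the landmarks that may be seen together, from any pose. For generic maps, a first-order consistent error variable then exists exactly when the planar rigidity matroid of this graph is binary.

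## 1 Introduction

The extended Kalman filter (EKF) for simultaneous localization and mapping (SLAM) underestimates its own error [2, 3]. A well-understood cause is that it gains information on the orientation of the global frame, which no measurement provides. There are two remedies. One evaluates the Jacobians away from the latest estimate, as in the first-estimates Jacobian (FEJ) filter [4]. The other, due to Barrau and Bonnabel [1], keeps the latest estimate and changes the error variable. It leads to the invariant EKF (IEKF).

The analysis in [1] lets every landmark be seen at every step, and then reduces to a single landmark. This is harmless for the global frame. A real robot, however, sees its map piece by piece. Measuring again the distance between two landmarks says nothing about how that pair is oriented relative to the rest of the map, and a filter should respect this too. *Is there an error variable that does so?*

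The question arises when the sensor is much more precise than the odometry, and the answer depends on the combinatorics of the map.

- A robot turning on the spot and looking alternately at two landmarks defeats the IEKF. For any fixed heading noise, the reported heading variance tends to zero with the sensor noise, and the actual error does not (Theorem 1).
- In the small-noise, fixed-horizon setting of Section 4, an explicit error variable is first-order consistent for up to four landmarks. The FEJ filter is so for any number (Theorem 2).
- In that setting, with five landmarks and $\varepsilon=o(\sigma^2)$, every error variable is overconfident on some run. So is every covariance reset that depends smoothly on the estimate and the correction, even if it also depends on the current view (Theorem 3).
- For generic maps and unrestricted poses, the co-visibility graphs that admit a consistent error variable are exactly those with a binary rigidity matroid (Theorem 4).

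Thus the two remedies are not interchangeable.

### 1.1 Relation to previous literature

Zhang et al. [5] prove that the IEKF is invariant under stochastic rigid transformations, and compute its covariance for a robot that stays still or takes one step. Brossard, Barrau and Bonnabel [6] show that an error variable preserves the unobservable directions of a symmetry group if it makes them a fixed subspace. Song, Zhao and Huang [7] give necessary and sufficient conditions of this kind, and a procedure for constructing such variables. Recent work applies the same criterion to equivariant filters [8] and anchored features [9].

These criteria concern perturbations of the initial state under known inputs. We also allow perturbations of the odometry noise, and this is where the obstruction appears. Our results contradict none of the above. We know of no earlier impossibility theorem for EKF-SLAM that covers all error variables.

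Several ingredients are known. Frese [10] explains how linearizing the orientation distorts accurately measured parts of a map. The failure of the EKF to preserve exactly known constraints, and its repair by an error variable for constraints with a group structure, are studied in [11]. Distances between landmarks are the coordinates of relative map filters [12]. The facts we use from rigidity and matroid theory are classical and are stated in the appendix.

### 1.2 Organization of the paper

Section 2 describes the model and the filters. Section 3 gives the counterexample for the IEKF. Section 4 relates consistency to the rank of an enlarged observability matrix. Section 5 constructs consistent filters, and Section 6 proves the impossibility result and states the classification. The appendix proves the classification.

## 2 The SLAM problem and the filters

### 2.1 The model

The state is $X=(\theta,x,p^1,\dots,p^K)\in\mathbb R^{3+2K}$, made of the heading, the robot's position and the static map $p$. Let $R(\theta)$ be the rotation of angle $\theta$, and $J=R(\pi/2)$. As in [1],
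$$\theta_n=\theta_{n-1}+\omega_n+w_n^\omega,\qquad x_n=x_{n-1}+R(\theta_{n-1})(v_n+w_n^v).\tag{1}$$
At step $n$ the robot sees a set $S_n$ of landmarks, called its *view*, and measures
$$Y_n^j=R(\theta_n)^T(p^j-x_n)+\varepsilon\zeta_n^j,\qquad j\in S_n,\tag{2}$$
with independent standard Gaussian $\zeta_n^j$. We abbreviate this as $Y_n=h_{S_n}(X_n)+\varepsilon\zeta_n$.

A vector $V\in\mathbb R^{3+2K}$ has components $V^\theta,V^x,V^j$. A map is in *general position* if its landmarks are distinct and no three are collinear.

### 2.2 Filters that linearize at the latest estimate

**Definition 1.** A *latest-estimate EKF* is Algorithm 1 for some smooth update map $\varphi(X,\Delta)=X+\Delta+O(|\Delta|^2)$ and smooth reset matrix $L(X,\Delta)=I+O(|\Delta|)$. Both may depend on the current view. They need only be defined near the states considered.

> **Algorithm 1.**
>
> *Propagation.* Obtain $\hat X_n^-$ from $\hat X_{n-1}$ by (1) with $w_n=0$. Let $F_n,G_n$ be the Jacobians of (1) at $\hat X_{n-1}$ with respect to the state and the noise, and set
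> $$\Sigma_n^-=F_n\Sigma_{n-1}F_n^T+G_n\operatorname{Cov}(w_n)G_n^T.$$
> *Update.* Let $H_n$ be the Jacobian of $h_{S_n}$ at $\hat X_n^-$, and set
> $$K_n=\Sigma_n^-H_n^T(H_n\Sigma_n^-H_n^T+\varepsilon^2I)^{-1},\qquad \Delta_n=K_n\big(Y_n-h_{S_n}(\hat X_n^-)\big),$$
> $$\hat X_n=\varphi(\hat X_n^-,\Delta_n),\qquad L_n=L(\hat X_n^-,\Delta_n),\qquad \Sigma_n=L_n(I-K_nH_n)\Sigma_n^-L_n^T.$$

This class contains the EKF of every *error variable* $\xi=D(\hat X)(X-\hat X)+O(|X-\hat X|^2)$, with $D$ smooth and invertible. Indeed, the Jacobians of that filter are $D(\hat X_n^-)F_nD(\hat X_{n-1})^{-1}$, $D(\hat X_n^-)G_n$ and $H_nD(\hat X_n^-)^{-1}$. Writing its covariance as $D\Sigma D^T$ gives Algorithm 1 with
$$L_n=D(\hat X_n)^{-1}D(\hat X_n^-),\tag{3}$$
as observed in [7]. The IEKF uses
$$\xi^\theta=\theta-\hat\theta,\qquad \xi^x=x-\hat x-\xi^\theta J\hat x,\qquad \xi^j=p^j-\hat p^j-\xi^\theta J\hat p^j,\tag{4}$$
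and updates through the group exponential.

**Remark 1.** In [1], the robot's position in the noise Jacobian is taken before propagation rather than after. The two conventions agree when $v_n=0$, as in both of our counterexamples for the IEKF.

## 3 A counterexample for the IEKF

The robot turns on the spot. Its position $x=0$ and initial heading $\theta_0=0$ are known, $v_n=w_n^v=0$, and the heading noises $w_1,w_2,w_3$ are independent $\mathcal N(0,\sigma^2)$. It sees a landmark $p^1\ne0$ at steps 0 and 2, and a landmark $p^2\ne0$ at steps 1 and 3.

Each landmark is initialized at its first sighting in the usual way [5, Algorithm 2]. Here this means that $\hat p^j=R(\hat\theta)Y$, and that $\xi^j$ has covariance $\varepsilon^2I$ and is uncorrelated with the other errors.

**Theorem 1.** *In this experiment, for all $\sigma,\varepsilon>0$, the heading error $\theta_3-\hat\theta_3$ of the IEKF is the sum of an $\mathcal N(0,\sigma^2/3)$ variable and an independent variable. The reported heading variance is at most*
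$$\frac{2\varepsilon^2}{|Y_0|^2}+\frac{8\varepsilon^2}{|Y_1|^2\sin^2\delta},\tag{5}$$
*where $\delta$ is the heading correction at step 2. As $\varepsilon\to0$ with $\sigma$ fixed, (5) is almost surely $O(\varepsilon^2)$. Hence the normalized squared heading error tends to infinity in probability.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. The initial landmark estimates are $a=Y_0$ and $b=e^{\mathrm i\omega_1}Y_1$. In the linear model of the IEKF, propagation adds $w_n$ to $\xi^\theta$ and $-\mathrm i\hat p^jw_n$ to $\xi^j$. The rotated innovation $z=e^{\mathrm i\hat\theta}Y-\hat p^j$ is modelled as $\xi^j$ plus sensor noise.

Let $b'$ be the estimate of $p^2$ after step 2. The filter's covariance is then that of the linear model
$$z_2=-\mathrm i a(w_1+w_2)+n_2,\qquad z_3=-\mathrm i(bw_2+b'w_3)+n_3,\tag{6}$$
where $n_2,n_3$ are independent noises of covariance $2\varepsilon^2I$. In the second equation, the filter measures $w_2$ from its current estimate.

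The first equation gives
$$\delta=-\frac{\sigma^2\operatorname{Im}(\bar az_2)}{\sigma^2|a|^2+\varepsilon^2},$$
and estimates each of $w_1,w_2$ by $\delta/2$. The exponential update therefore yields
$$b'=e^{\mathrm i\delta}b+\frac{e^{\mathrm i\delta}-1}{\mathrm i\delta}\Big(-\frac{\mathrm ib\delta}{2}\Big)=\frac{1+e^{\mathrm i\delta}}2\,b.$$
In model (6), $-\operatorname{Im}(z_2/a)$ measures $w_1+w_2$ with variance $2\varepsilon^2/|a|^2$. Also, $\operatorname{Re}(z_3/b)$ measures $\frac12w_3\sin\delta$ with variance $2\varepsilon^2/|b|^2$. The Kalman variance of $w_1+w_2+w_3$ is thus at most (5). As $\varepsilon\to0$ we have $\delta\to\sin(w_1+w_2)$, whose sine is almost surely nonzero.

For the actual error, write $Y_n=e^{-\mathrm i\theta_n}(p^j+\varepsilon\zeta_n')$. By isotropy, the $\zeta'_n$ are independent of the heading noises. Dividing the second equation of (6) by $b$ shows that $\hat\theta_3$ is a function of $Y_0$, $Y_2$, $|Y_1|$ and $Y_3/Y_1$. These depend on the heading noises only through $w_1+w_2$ and $w_2+w_3$. Now
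$$w_1+w_2+w_3=\tfrac23\big[(w_1+w_2)+(w_2+w_3)\big]+\tfrac13(w_1-w_2+w_3),$$
and the last term is $\mathcal N(0,\sigma^2/3)$ and independent of those two sums. ∎

For instance, take measured ranges of 10 m, $\varepsilon=1$ cm, $\sigma=0.1$ rad and the typical correction $\delta=0.14$ rad. Then (5) is less than one eighth of $\sigma^2/3$.

The cause is that closing the loop at step 2 turns $b$ into a non-parallel vector $b'$. The filter then extracts three numbers from data that contain two. We now ask whether another error variable could avoid this.

## 4 Observability and first-order consistency

### 4.1 The small-noise setting

A *scenario* consists of a horizon $T$, inputs $(\omega_n,v_n)$, views $S_n$, positive definite matrices $\Pi,Q_1,\dots,Q_T$, and a nominal initial state $\bar X_0$ whose map $\bar p$ is in general position. We set
$$X_0=\bar X_0+\sigma\Pi^{1/2}\nu_0,\qquad w_n=\sigma Q_n^{1/2}\nu_n,$$
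where $\nu=(\nu_0,\dots,\nu_T)$ is standard Gaussian and independent of $\zeta$. The filter is correctly tuned and starts from $(\bar X_0,\sigma^2\Pi)$.

We let $\sigma\to0$ with $\varepsilon=\varepsilon(\sigma)\in(0,\sigma]$, and put $\eta=\varepsilon/\sigma$. The symbols $O$ and $o$ refer to fixed $(\nu,\zeta)$.

Bars denote quantities evaluated along the noise-free trajectory $\bar X_n$. The *reference filter* is the Kalman filter of the system linearized along that trajectory. Its error $\tilde X_n^*$ is exactly $\mathcal N(0,\Sigma_n^*)$.

**Definition 2.** A filter is *(first-order) consistent* on a scenario if, for every choice of $\varepsilon(\sigma)$,
$$X_T-\hat X_T=\tilde X_T^*+o(\sigma),\qquad \Sigma_T=\Sigma_T^*+o(\sigma^2).\tag{7}$$
It is *overconfident* if there is a random row vector $\ell$, not depending on $\sigma$, such that whenever $\varepsilon=o(\sigma^2)$,
$$\ell\,\Sigma_T\ell^T=o(\sigma^2)\ \text{ a.s.},\qquad \lim_{c\to0}\limsup_{\sigma\to0}\mathbb P\big(|\ell(X_T-\hat X_T)|\le c\sigma\big)=0.\tag{8}$$

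These properties exclude each other, because under (7) the limit of the scaled error lies in the image of the limit of the scaled covariance. Note that (7) concerns the scale $\sigma$. It makes no claim about the calibration of quantities known to precision $o(\sigma)$.

### 4.2 An observability matrix that includes the odometry noise

With $L_0=I$, define matrices $M_n$ and $A_n$ by
$$M_0\nu=\Pi^{1/2}\nu_0,\qquad M_n\nu=F_nL_{n-1}M_{n-1}\nu+G_nQ_n^{1/2}\nu_n,\qquad A_n=\begin{pmatrix}H_1M_1\\ \vdots\\ H_nM_n\end{pmatrix}.$$
Up to a change of basis, the columns of $A_n$ acting on $\nu_0$ form the usual observability matrix. The nominal matrices $\bar M_n,\bar A_n$ are defined with $L=I$.

For a matrix $A$, put $A^\eta=A^T(AA^T+\eta^2I)^{-1}$. Note that $\|A^\eta A\|\le1$ and $\|\eta A^\eta\|\le1$. Let $N_n=I-A_n^\eta A_n$.

**Lemma 1.** *Suppose that $\Delta_k=O(\sigma)$ for $k<n$. Then $M_n=\bar M_n+O(\sigma)$ and $A_n=\bar A_n+O(\sigma)$. If moreover $\|A_n^\eta\|=O(1/\sigma)$, then $\Delta_n=O(\sigma)$ and*
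$$X_n-\hat X_n=\sigma M_n(N_n\nu-\eta A_n^\eta\zeta_{1:n})+O\big(\sigma^2(1+\|A_n^\eta\|)\big),$$
$$\Sigma_n=\sigma^2M_nN_nM_n^T+O(\sigma^3).$$
*The reference filter satisfies these identities with nominal matrices and no remainders.*

*Proof.* All estimates up to $\hat X_n^-$ are within $O(\sigma)$ of the nominal trajectory, which gives the first claim.

Freeze the matrices used by the filter. Its gains are those of the Kalman filter for the state $\sigma M_k\nu$ and the observations $\sigma A_k\nu+\varepsilon\zeta_{1:k}$. The batch form of that filter gives two identities. First,
$$(I-K_nH_n)\Sigma_n^-=\sigma^2M_nN_nM_n^T.$$
Second, for any inputs $y_k$, the recursion
$$m_0=0,\qquad m_k^-=F_kL_{k-1}m_{k-1},\qquad m_k=m_k^-+K_k(y_k-H_km_k^-)$$
returns $m_n=M_nA_n^\eta y_{1:n}$.

Take $y_k=Y_k-h_{S_k}(\hat X_k^-)+H_km_k^-$, so that $m_k=m_k^-+\Delta_k$. Taylor expansion of (1) and of $\varphi$ gives, by induction on $k\le n$,
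$$X_k-\hat X_k^-+m_k^-=\sigma M_k\nu+O(\sigma^2).$$
Hence $y_{1:n}=\sigma A_n\nu+\varepsilon\zeta_{1:n}+O(\sigma^2)$, and
$$m_n=\sigma M_n(A_n^\eta A_n\nu+\eta A_n^\eta\zeta_{1:n})+O(\sigma^2\|A_n^\eta\|)=O(\sigma).$$
Thus $\Delta_n=m_n-m_n^-=O(\sigma)$ and $L_n=I+O(\sigma)$. Finally, $X_n-\hat X_n=\sigma M_n\nu-m_n+O(\sigma^2)$. ∎

**Proposition 1.** *Property (7) holds in each of the following cases:*

1. *$\operatorname{rank}A_n\le\operatorname{rank}\bar A_n$ for each $n\le T$, whenever the preceding estimates are close enough to the nominal trajectory;*
2. *$\varepsilon/\sigma^2\to\infty$.*

*Proof.* Assume inductively that $\Delta_k=O(\sigma)$ for $k<n$. Split the singular value decomposition as $A_n=A'+A''$, where $A'$ keeps the $\operatorname{rank}\bar A_n$ largest singular values. Then $A'\to\bar A_n$, $A''=O(\sigma)$ and $A_n^\eta=(A')^\eta+(A'')^\eta$.

We have $A^\eta=(A^TA+\eta^2I+P_A)^{-1}A^T$, where $P_A$ is the orthogonal projector on $\ker A$. On matrices of fixed rank this is jointly continuous in $A$ and $\eta\in[0,1]$. So $\bar A_n^\eta$ is bounded and $(A')^\eta-\bar A_n^\eta\to0$.

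In case 1, $A''=0$. In case 2, $\sigma/\eta\to0$ and $(A'')^\eta=O(\sigma/\eta^2)$, so $(A'')^\eta A''$, $\eta(A'')^\eta$ and $\sigma(A'')^\eta$ all tend to zero. In both cases Lemma 1 gives $\Delta_n=O(\sigma)$ and (7) at step $n$. ∎

Case 2 shows that the exponent in the condition $\varepsilon=o(\sigma^2)$ of Definition 2 cannot be lowered.

### 4.3 The rank is governed by distances

For a pair $e=\{i,j\}$ of landmarks, let $c_e$ be the differential of $\frac12|p^i-p^j|^2$:
$$c_e(p)V=(p^i-p^j)\cdot(V^i-V^j).$$
We also write $c_e(X)$ for its value at the map of $X$. Since $c_eF_n=c_e$ and $c_eG_n=0$,
$$c_e(\hat X_{n+1}^-)M_{n+1}=c_e(\hat X_n)L_nM_n.\tag{9}$$

If $|S|\ge2$, the rows $c_e$ with $e\subset S$ span a space of dimension $2|S|-3$ in general position. They all vanish on $V$ exactly when $V$ is an infinitesimal rigid motion on $S$, that is, $V^k=t+rJp^k$ for $k\in S$.

The block of $HV$ belonging to landmark $j$ is $R(\theta)^T\big(V^j-V^x-V^\theta J(p^j-x)\big)$. So $V\in\ker H$ exactly when the robot and the visible landmarks follow a common infinitesimal rigid motion.

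Let $\rho(S)=0,2,3$ for $|S|=0$, $|S|=1$, $|S|\ge2$. The row space of $H$ is spanned by the $c_e$ with $e\subset S$, together with $\rho(S)$ rows that are independent on the robot's coordinates. Therefore
$$\operatorname{rank}A_n\le\sum_{k\le n}\rho(S_k)+\operatorname{rank}\{c_e(\hat X_k^-)M_k:\ e\subset S_k,\ k\le n\},\tag{10}$$
$$\operatorname{rank}\bar A_n=\sum_{k\le n}\rho(S_k)+\operatorname{rank}\{c_e(\bar p):\ e\subset S_k,\ k\le n\}.\tag{11}$$
Equality holds in (11) by block triangularity. The rows $c_e(\bar p)\bar M_k=c_e(\bar p)M_0$ involve only $\nu_0$, while the other $\rho(S_k)$ rows of step $k$ are independent on $\nu_k$.

## 5 Consistent filters

A *co-visibility graph* is a graph $\mathcal G$ on the landmarks. A *$\mathcal G$-scenario* is one in which any two landmarks of a view are adjacent in $\mathcal G$.

**Proposition 2.** *Let $K\ge2$, and consider an open set of maps in general position. Let $B$ be a set of $2K-3$ pairs whose rows $c_b$ are independent there. Suppose there are smooth nonvanishing weights $s_e(p)$ such that each $s_ec_e$, $e\in\mathcal G$, is a combination with constant coefficients of the $s_bc_b$, $b\in B$. With $\xi$ as in (4), the EKF of the error variable*
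$$\Big(\xi^\theta,\ \xi^x,\ \xi^1-\xi^x,\ J(\hat p^2-\hat p^1)\cdot(\xi^2-\xi^1),\ \big(s_b(\hat p)\,c_b(\hat p)(X-\hat X)\big)_{b\in B}\Big)\tag{12}$$
*is then consistent on every $\mathcal G$-scenario whose map lies in this set.*

*Proof.* If the last block of (12) vanishes, then $(\xi^j)_j$ is an infinitesimal rigid motion. If the other blocks vanish too, then $\xi=0$. So the matrix $D$ of (12) is invertible.

For $e\in\mathcal G$ we have $s_ec_e=\kappa_eD$ with a constant row $\kappa_e$. By (3), $(s_ec_e)(\hat X_n)L_n=(s_ec_e)(\hat X_n^-)$. By (9), each $c_e(\hat X_n^-)M_n$ is then a multiple of $c_e(\bar p)M_0$. Now apply (10), (11) and Proposition 1. ∎

In the variable (12), the global rigid motions span the first three coordinates at every estimate. By [6, Theorem 1], this filter also keeps the observability property established for the IEKF in [1].

**Theorem 2.** *For $K\le4$ there is an error variable whose EKF is consistent on every scenario. For every $K$, the FEJ filter, which evaluates its Jacobians with the landmarks at $\bar p$, is consistent on every scenario.*

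*Proof.* For $K=1$ there are no pairs, so (10), (11) and Proposition 1 apply to any error variable. For $K=2,3$, use Proposition 2 with all pairs in $B$ and $s_e=1$.

For $K=4$, let $\alpha_1,\dots,\alpha_4$ be the signed maximal minors of the $3\times4$ matrix with columns $(1,p^i)$. They are nonzero and satisfy $\sum\alpha_i=0$ and $\sum\alpha_ip^i=0$. Hence
$$\sum_{i<j}\alpha_i\alpha_j\,c_{\{i,j\}}=0,$$
since the coefficient of $V^i$ is $\alpha_i\sum_j\alpha_j(p^i-p^j)=0$. The six rows have rank five, so any five are independent. Take five pairs for $B$, and $s_{\{i,j\}}=\alpha_i\alpha_j$.

Lemma 1 and Proposition 1 use only that the Jacobians are within $O(\sigma)$ of their nominal values, so they apply to the FEJ filter. For that filter $L=I$, and the rows in (10) are $c_e(\bar p)M_k=c_e(\bar p)M_0$. The rank condition again holds. ∎

## 6 The obstruction for five landmarks

### 6.1 Two necessary conditions

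Fix a latest-estimate EKF and a map $\bar p$ in general position. From now on $c_e$ without argument means $c_e(\bar p)$.

For each pair $f$, choose any pose from which it is to be seen. Let $\bar X^f$ be the state with this pose and the map $\bar p$, and let $H_f$ be the Jacobian of $h_f$ there. With the reset $L$ used for the view $f$, and with $e=\{i,j\}$, define the bilinear maps
$$\Gamma_f(U,V)=\frac d{dt}\Big|_{t=0}L(\bar X^f,tU)V,\qquad g_{e,f}(U,V)=(U^i-U^j)\cdot(V^i-V^j)+c_e\Gamma_f(U,V).$$
Thus $g_{e,f}(U,\cdot)$ is the derivative of $c_e(\varphi)L$ along a correction $U$. Consider the conditions
$$g_{e,e}(U,V)=0\quad\text{for all }U\text{ and all }V\in\ker H_e,\tag{13}$$
$$g_{e,f}(U,V)=0\quad\text{for all }U\in\ker c_e\text{ and all }V\in\ker c_e\cap\ker H_f.\tag{14}$$

**Proposition 3.** *Let $e\ne f$ be pairs, seen from their chosen poses, and let $\bar X_0=\bar X^e$. If (13) fails, the filter is overconfident on the sequence of views $(e,e)$. If (13) holds and (14) fails, it is overconfident on $(e,f,e)$. In both cases this is true for almost every choice of $\Pi$ and the $Q_n$.*

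*Proof.* Let $T=2$ or $3$ accordingly, and let $\varepsilon=o(\sigma^2)$. Write $\bar A=\bar A_T$, and let $\bar N$ be the orthogonal projector on $\ker\bar A$.

*Step 1: a spurious row.* The matrix $\bar A_n$ has $4n$ rows. By (11), it has full row rank for $n<T$, and rank $4T-1$ for $n=T$. Proposition 1 therefore applies up to step $T-1$. It gives $\Delta_n/\sigma\to\bar\Delta_n$ for $n<T$, where $\bar\Delta_n$ is the correction of the reference filter with $\sigma=1$ and $\varepsilon=0$. This is a linear function of $\bar A\nu$.

By (9),
$$c_e(\hat X_T^-)M_T-c_e(\hat X_1^-)M_1=\sum_{n<T}\big[c_e(\hat X_n)L_n-c_e(\hat X_n^-)\big]M_n=\sigma\gamma+o(\sigma),\tag{15}$$
where
$$\gamma=\sum_{n<T}g_{e,S_n}(\bar\Delta_n,\bar M_n\,\cdot\,).$$
The row $\gamma$ depends linearly on $\bar A\nu$. So either $\gamma\bar N=0$ for all $\nu$, or $\gamma\bar N\ne0$ almost surely. Steps 2 and 3 show that the second alternative implies overconfidence.

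*Step 2: the reported variance.* The left side of (15) equals $yA_T$, where the row $y$ tends to a nonzero element $\bar y$ of the left kernel of $\bar A$. Pick an index at which $\bar y$ is nonzero, and replace that row of $A_T$ by $yA_T/\sigma$. This multiplies $A_T$ on the left by an invertible matrix of norm $O(1/\sigma)$.

If $\gamma\bar N\neq0$, the new matrix converges to one of full row rank, with kernel $\ker\bar A\cap\ker\gamma$. Hence the smallest singular value of $A_T$ is at least a positive multiple of $\sigma$. So $\|A_T^\eta\|=O(1/\sigma)$ and Lemma 1 applies. Since $\eta=o(\sigma)$, the matrix $N_T$ tends to the orthogonal projector $N^0$ on $\ker\bar A\cap\ker\gamma$. Thus
$$\Sigma_T/\sigma^2\to\bar M_TN^0\bar M_T^T,\qquad X_T-\hat X_T=O(\sigma).$$

For $z\in\ker\bar A$, the vectors $\bar M_nz\in\ker H_{S_n}$, $n\ge1$, have a common landmark part, which determines each of them. Hence $\gamma=\ell\bar M_T$ on $\ker\bar A$, for a row $\ell$ that we may choose linear in $\bar A\nu$. Then $\ell\bar M_TN^0=0$, which is the first half of (8).

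*Step 3: the actual error.* Let $\Psi(\sigma\nu)$ be the vector of all observations without sensor noise. The first and last views give the same length for $e$, so $d\Psi$ has rank at most $4T-1$ near $0$. As $d\Psi(0)=\bar A$, this rank is constant there.

By the constant rank theorem, there is a local diffeomorphism $\chi$ with $\chi(0)=0$ and $d\chi(0)=I$ such that $\Psi$ is a function of $(I-\bar N)\chi$. Put $\nu'=\chi(\sigma\nu)/\sigma$, which is defined with probability tending to one. Then $\nu'\to\nu$. The density of $\nu'$ converges pointwise to the standard Gaussian density, so its law converges in total variation. Also, $\nu'$ is independent of $\zeta$.

Let $\ell'$ and $\gamma'$ be $\ell$ and $\gamma$ evaluated at $\nu'$. They and $\hat X_T$ are functions of $\big((I-\bar N)\nu',\zeta\big)$. Since $X_T=\bar X_T+\sigma\bar M_T\nu'+o(\sigma)$,
$$\ell(X_T-\hat X_T)/\sigma=\gamma'\bar N\nu'+\big(\text{a function of }(I-\bar N)\nu'\text{ and }\zeta\big)+o(1).$$
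Under the Gaussian law, the first term is conditionally $\mathcal N(0,|\gamma'\bar N|^2)$ given $\big((I-\bar N)\nu',\zeta\big)$. The upper limit in (8) is therefore at most $\mathbb E\min(1,2c/|\gamma\bar N|)$, which tends to zero with $c$.

*Step 4: when $\gamma\bar N$ vanishes identically.* As $z$ varies, $(\bar M_nz)_{n\ge1}$ ranges over all sequences of vectors with a common landmark part. The landmark parts of $\ker H_e$ are exactly those annihilated by $c_e$. Hence $\bar M_1\ker\bar A=\ker H_e$ for the views $(e,e)$, and $\bar M_2\ker\bar A=\ker c_e\cap\ker H_f$ for $(e,f,e)$.

Let $\bar\Sigma_n^-$ and $\bar\Sigma_n$ be the reference covariances for $\sigma=1$ and $\varepsilon=0$. For $n<T$ the innovation is nondegenerate, so $\bar\Delta_n$ ranges over the image of $\bar\Sigma_n^-H_{S_n}^T$.

For $(e,e)$, the condition $\gamma\bar N\equiv0$ is thus (13) restricted to $U\in\operatorname{Im}\bar\Sigma_1^-H_e^T$. Any positive definite $\bar\Sigma_1^-$ can be obtained by choosing $\Pi$ and $Q_1$, so these images span the state space. If (13) fails, then $\gamma\bar N\not\equiv0$ for some covariances.

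For $(e,f,e)$, condition (13) makes the first term of $\gamma$ vanish on $\ker\bar A$. So $\gamma\bar N\equiv0$ is (14) restricted to $U$ in the image of
$$\big(\bar F_2\bar\Sigma_1\bar F_2^T+\bar G_2Q_2\bar G_2^T\big)H_f^T.$$
Here $\bar\Sigma_1$ can be any positive semidefinite matrix with image $\ker H_e$: take for $\bar\Sigma_1^-$ its sum with the projector on $(\ker H_e)^\perp$. For the purpose of spanning, linearity lets $\bar\Sigma_1$ be any symmetric matrix with image in $\ker H_e$, and $Q_2$ any symmetric matrix.

Now $H_f\bar G_2\ne0$. Also $H_f\bar F_2$ is nonzero on $\ker H_e$, as one sees by moving a landmark of $f\setminus e$. The images therefore span $\bar F_2\ker H_e+\operatorname{Im}\bar G_2=\ker c_e$. If (14) fails, then again $\gamma\bar N\not\equiv0$ for some covariances.

In both cases the restricted condition is a system of rational equations in $\Pi$ and the $Q_n$. If it fails somewhere, it fails almost everywhere. ∎

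**Corollary 1.** *For $K\ge3$ and every map in general position, the IEKF is overconfident on some scenario.*

*Proof.* Take all poses equal. By (3) and (4), $\Gamma_f(U,V)=0$ whenever $V^\theta=0$. Let $e=\{1,2\}$ and $f=\{1,3\}$. Let $U=V$ move only landmark 2, by a unit vector perpendicular to $\bar p^1-\bar p^2$. Then $g_{e,f}(U,V)=1$, so (14) fails. ∎

### 6.2 Main result

**Theorem 3.** *Let $K\ge5$, let $\bar p$ be in general position, and assign to each pair any pose from which it is to be seen. For every latest-estimate EKF, and in particular for every error variable, there is a sequence of at most three views, each a pair, on which the filter is overconfident for almost all covariances $\Pi,Q_n$.*

*Proof.* Suppose not, and put $f=\{1,2\}$. By Proposition 3, (13) holds for every pair, and (14) holds for every $e\neq f$. For $e=f$, (14) follows from (13).

Let $U$ move only landmark 4, by $u$, and let $V$ move only landmark 5, by $v$. Then $V\in\ker H_f$. Let $W(u,v)$ be the landmark part of $\Gamma_f(U,V)$. It is bilinear in $(u,v)$.

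For $e\subset\{1,2,3\}$, (14) gives $c_eW=0$. So $W$ agrees on this triangle with a unique infinitesimal rigid motion. Subtracting that motion preserves bilinearity and every $c_eW$. We may therefore assume $W^1=W^2=W^3=0$.

Take $e=\{j,4\}$ with $j\le3$, and $u\perp\bar p^4-\bar p^j$. Then (14) gives $W^4(u,v)\perp\bar p^4-\bar p^j$, so $W^4(u,v)$ is parallel to $u$. For fixed $v$, the linear map $u\mapsto W^4(u,v)$ of the plane has three distinct eigendirections, so it is scalar. Hence $W^4(u,v)$ is parallel to $u$ for all $u,v$. In the same way, the pairs $\{j,5\}$ show that $W^5(u,v)$ is parallel to $v$.

Finally, take $e=\{4,5\}$, and let $u=v$ be a unit vector perpendicular to $\bar p^4-\bar p^5$. Then $c_eU=c_eV=c_eW=0$, and (14) reads $0=-u\cdot v=-1$, a contradiction. ∎

### 6.3 General co-visibility graphs

In a large map, most pairs are never seen together. Call $\bar p$ *generic* if its coordinates are algebraically independent over $\mathbb Q$, as is true of almost every map. The linear dependences among the rows $c_e$, $e\in\mathcal G$, then define the *planar rigidity matroid* of $\mathcal G$. A matroid is *binary* if it can be represented by vectors over the field with two elements.

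**Theorem 4.** *Let $\mathcal G$ be a graph on $K\geq2$ landmarks, and let $\bar p$ be generic.*

1. *If the rigidity matroid of $\mathcal G$ is binary, there is an error variable, depending only on $\mathcal G$, whose EKF is consistent on every $\mathcal G$-scenario with map $\bar p$.*
2. *Otherwise, every latest-estimate EKF whose reset does not depend on the view is overconfident on some $\mathcal G$-scenario with map $\bar p$ and at most three steps. This includes the EKF of every error variable.*

The proof is in the appendix. Unlike Theorem 3, part 2 uses the freedom to see different pairs from the same pose.

### 6.4 Interpretation and examples

Infinitesimal rigidity is a projective invariant [13], and any two quadruples of points in general position are projectively equivalent. This suggests why four landmarks are special: the dependence among their six distances looks the same at every estimate. With five points this is no longer true.

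Theorem 4 is easy to apply. In a corridor where only three consecutive landmarks can be seen together, the rows $c_e$ are independent. A consistent error variable then exists for any length of corridor.

For the negative direction, recall that in a binary matroid the symmetric difference of two circuits (minimal dependent sets) is a disjoint union of circuits [15]. Wheels, including the complete graph on four vertices, are rigidity circuits, and circuits have minimum degree at least three [14]. So the matroid is not binary if the symmetric difference of two wheels in $\mathcal G$ has a vertex of degree two.

This happens in a corridor of at least five landmarks where four consecutive ones can be seen together. It also happens in any patch of the triangular lattice with two adjacent interior vertices, although no view there contains more than three landmarks.

## 7 Conclusion

An error variable can always protect the global frame of planar SLAM. With a precise sensor, it can protect all the relative motions of a map only for special co-visibility graphs. From five mutually visible landmarks on, freezing the landmarks in the Jacobians achieves a first-order consistency that no change of error variable can.

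These results concern fixed horizons and small noise, except for Theorem 1, which holds at every level of heading noise. The impossibility theorems do not cover iterated or sigma-point filters, added stabilizing noise, or resets that depend on the covariance or on past views. We leave those, and the three-dimensional problem, open.

## Appendix: proof of Theorem 4

### A.1 Background on rigidity matroids

Two edges belong to the same *component* of a matroid if they lie on a common circuit. We use three classical facts.

**(F1)** [14] A circuit of the planar rigidity matroid has minimum degree at least three. A component on $K'$ vertices has rank $2K'-3$. Every independent graph with $K'$ vertices and $2K'-3$ edges is obtained from one edge by Henneberg moves. Such a move either joins a new vertex to two old ones, or deletes an edge $\{i,j\}$ and joins a new vertex to $i$, $j$ and a third old vertex.

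**(F2)** (Tutte; see [15].) A non-binary matroid has a $U_{2,4}$ minor. Explicitly, some component contains a set $I$ and four further elements $e_1,\dots,e_4$ such that $I\cup\{e_a,e_b\}$ is a basis of that component for all $a\ne b$.

**(F3)** (Brylawski and Lucas; see [15].) If two real matrices $(\mathrm{Id}\,|\,Z)$ and $(\mathrm{Id}\,|\,Z')$ represent the same binary matroid, then $Z'$ is obtained from $Z$ by scaling rows and columns.

For a graph on $K'$ vertices, the *pinned rigidity matrix* has the rows $c_e$ and $2K'-3$ columns. We keep the coordinates of its vertices, except both coordinates of a first vertex and the second coordinate of another. The next lemma is the usual proof of Laman's theorem, carried out in characteristic two.

**Lemma 2.** *For an independent graph with $K'$ vertices and $2K'-3$ edges, the determinant of the pinned rigidity matrix is a polynomial in $p$ that is nonzero modulo 2.*

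*Proof.* Work over an infinite field of characteristic two. The two translations and the vector $(Jp^k)_k$ lie in the kernel of every $c_e$. For general $p$ they are independent on the three deleted coordinates. So the deleted columns are combinations of the others, and it suffices to find one placement at which the rows $c_e$ are independent.

Use induction on Henneberg moves, with the old vertices in sufficiently general position. For the first move, put the new vertex off the line through its two neighbours. The rank increases by two.

For the second move, put the new vertex $k$ on the line through $p^i$ and $p^j$, distinct from both. Then $c_{\{i,j\}}$ is a combination of $c_{\{i,k\}}$ and $c_{\{j,k\}}$, so the new row space contains the old one. The third neighbour is off this line, so the rank again increases by two. ∎

### A.2 The binary case

Restrict to the open set of maps in general position at which the rows $c_e$, over all pairs, have their generic matroid. Choose a basis $B$ of $\mathcal G$. For $e\in\mathcal G\setminus B$, write $c_e=\sum_{b\in B}Z_{eb}(p)c_b$ with rational functions $Z_{eb}$.

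Choose a spanning forest of the bipartite graph of the nonzero entries of $Z$. Proceeding along the forest, define nonvanishing rational weights such that $s_eZ_{eb}/s_b=1$ on its edges.

By (F3), the values of the matrix $(s_eZ_{eb}/s_b)$ at two maps differ by row and column scalings. They agree on a spanning forest, so they are equal. Thus each $s_ec_e$ is a constant combination of the $s_bc_b$. Extend $B$ to $2K-3$ independent pairs, with weight one on the added pairs, and apply Proposition 2. ∎

### A.3 The non-binary case

Let $E$ be a component as in (F2). Take all poses equal, so that $\Gamma_f=\Gamma$ and $g_{e,f}=g_e$ do not depend on $f$. Suppose the conclusion fails. Then (13) and (14) hold for all $e,f\in E$, by Proposition 3.

*Step 1: the form of $g_e$.* Each $e\in E$ lies on a circuit. By (F1), this circuit contains an edge $f$ disjoint from $e$.

Given $V\in\ker c_e$, let $V'$ agree with $V$ on the robot and on $e$, and move $f$ rigidly with the robot. Then $V'\in\ker c_e\cap\ker H_f$ and $V-V'\in\ker H_e$. By (13) and (14), $g_e$ vanishes on $\ker c_e\times\ker c_e$. Hence there are linear forms $a_e,b_e$ with
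$$g_e(U,V)=(c_eU)\,a_e(V)+b_e(U)\,(c_eV).\tag{16}$$
By (13), $a_e$ vanishes on $\ker H_e$.

If $V$ moves only the robot, (16) reads $c_e\Gamma(U,V)=(c_eU)\,a_e(V)$. A circuit carries a relation $\sum\lambda_ec_e=0$, unique up to scale, with all $\lambda_e\ne0$. It follows that $\sum\lambda_ea_e(V)c_e=0$. So $a_e(V)$ is constant on each circuit, and hence on $E$.

*Step 2: absorbing $a_e$.* Let $U$ and $V$ move only landmarks, with $V\in\ker c_e$ and $e=\{i,j\}$. Write $V^k=t+rJ\bar p^k$ for $k=i,j$. Adding the robot displacement $(r,t+rJ\bar x)$ to $V$ gives an element of $\ker H_e$. By Step 1,
$$a_e(V)=q\cdot t+\tau r,$$
with $q\in\mathbb R^2$ and $\tau\in\mathbb R$ independent of $e$.

Put $\mu_k=\tau-q\cdot J\bar p^k$ for every landmark $k$. Then $a_e(V)=q\cdot V^k+\mu_kr$ for both $k=i$ and $k=j$. With $d=\bar p^i-\bar p^j$ we have $V^i-V^j=rJd$, and so
$$\begin{aligned}(c_eU)\,a_e(V)&=(d\cdot U^i)(q\cdot V^i+\mu_ir)-(d\cdot U^j)(q\cdot V^j+\mu_jr)\\&=c_eW+(\mu_iJU^i-\mu_jJU^j)\cdot(V^i-V^j),\end{aligned}$$
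where $W^k=(q\cdot V^k)U^k$. Set $\dot p^k=U^k-\mu_kJU^k$. Then (16) becomes
$$(\dot p^i-\dot p^j)\cdot(V^i-V^j)+c_e\big(\Gamma(U,V)-W\big)=0\qquad\text{for }V\in\ker c_e.$$

The first term is $\dot c_eV$, where $\dot c_e$ is the derivative of $c_e$ in the direction $\dot p$. This direction is arbitrary, since $\mathrm{Id}-\mu_kJ$ is invertible. The linear map $V\mapsto\Gamma(U,V)-W$ does not depend on $e$.

Let $C(p)$ be the matrix with rows $c_e$, $e\in E$, on the landmark coordinates. We have shown that, in every direction at $\bar p$,
$$\dot C=\operatorname{diag}(\beta_e)\,C-C\Lambda\tag{17}$$
for some scalars $\beta_e$ and some square matrix $\Lambda$. The columns of the pinned matrix span those of $C$, so (17) also holds for the pinned matrix, with another $\Lambda$.

*Step 3: a parity contradiction.* Let $[ab]$ be the determinant of the pinned matrix with rows $I,e_a,e_b$. It is an integer polynomial in $p$, nonzero at $\bar p$. By (17), its logarithmic derivative there is
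$$\beta_{e_a}+\beta_{e_b}+\sum_{e\in I}\beta_e-\operatorname{tr}\Lambda.$$
Consequently the three polynomials
$$P_1=[12][34],\qquad P_2=-[13][24],\qquad P_3=[14][23]$$
have the same logarithmic derivative at $\bar p$ in every direction. Their ratios have zero differential at a generic point, so the ratios are constant.

We may thus write $P_k=n_kP$, with integers $n_k$ and a primitive integer polynomial $P$. The Plücker relation $P_1+P_2+P_3=0$ gives $n_1+n_2+n_3=0$, so some $n_k$ is even. Then one of the determinants $[ab]$ vanishes modulo 2, contradicting Lemma 2. ∎
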